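\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Order-Optimal Regret in Distributed Kernel Bandits using Repeated Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the kernel bandit problem in which $N$ agents, connected through a server, make $T$ queries each. Pavlovic, Salgia and Zhao state that regret $\tilde{\cO}(\sqrt{NT\gamma_{NT}}\log(T/\delta))$ is attained with probability $1-\delta$ at a communication cost of $\tilde{\cO}(\gamma_{NT})$, where $\gamma_{NT}$ is the maximal information gain. We give a short, self-contained proof of these guarantees, with smaller logarithmic factors and no assumption on level sets. In each epoch the agents query only $\cO(\gamma_{NT})$ distinct points, many times each, and exchange the sums of their rewards. One determinant inequality shows that so few points suffice. This changes the exploration rule of the original algorithm, DUETS. A change to that algorithm is necessary: on an instance that meets all the original assumptions and has $\gamma_{NT}=\cO(\log^2(NT))$, we show that DUETS incurs regret $\Omega((NT)^{4/7})$.
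\end{abstract}

\section{Introduction}

\subsection{Distributed Kernel Bandits}

In a distributed kernel bandit, $N$ agents search for a maximizer $x^*$ of an unknown function $f:\cX\to\R$ in the reproducing kernel Hilbert space (RKHS) of a known kernel. At each time $t\le T$, agent $n$ observes a noisy value of $f$ at a point $x_t^{(n)}$ of its choice. Together the agents incur the regret
\begin{align*}
\Reg=\sum_{n=1}^N\sum_{t=1}^T\big(f(x^*)-f(x_t^{(n)})\big).
\end{align*}
A single learner holding all $NT$ queries can achieve regret $\tilde{\cO}(\sqrt{NT\gamma_{NT}})$ \citep{LS22}. This is optimal up to logarithmic factors \citep{SBC17,MS26}. The question is how much the agents must communicate to do equally well.

\citet[Theorem 4.1]{PSZ24} answer it with an algorithm named DUETS.\footnote{All statements and numbers quoted from that paper refer to its arXiv version of February 2024.} Their theorem asserts that, with probability at least $1-\delta$, the regret and the communication cost $C$ satisfy
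\begin{align}
\Reg=\tilde{\cO}\big(\sqrt{NT\gamma_{NT}}\log(T/\delta)\big),\qquad C=\tilde{\cO}(\gamma_{NT}).\label{eq:goal}
\end{align}
DUETS samples uniformly from a shrinking active set and compresses the rewards through a random inducing set. Its analysis imports three results: a bound on the largest posterior variance under random sampling, a spectral guarantee for random inducing sets, and a confidence bound for sparse posteriors.

\subsection{Main Results}

We prove the guarantees \eqref{eq:goal} in the same model without any of these three results (Theorem~\ref{thm:main}). The only tail bound in the proof is the one for a scalar sub-Gaussian variable. Shared randomness and the regularity of level sets are not needed, and the communication bound holds surely.

The argument rests on two observations. First, the posterior variance does not depend on the rewards. Every agent can therefore compute the same greedy list of queries for a whole epoch, without sending a message. Second, about $3\gamma_{NT}$ greedy steps are enough if each chosen point is repeated equally often. As long as the variance is above its target, each step doubles a determinant that can never exceed $e^{2\gamma_{NT}}$. With so few distinct points there is nothing to compress, since one reward sum per point determines the exact posterior.

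Our statement differs from the original in one respect: it concerns a modified algorithm. We keep the epoch lengths and the form of the trimming rule of DUETS. We work on a finite grid, choose the queries as above, and send plain sums. The statement about DUETS itself cannot be proved, because it is false under its stated assumptions (Theorem~\ref{thm:counter}). It remains false if one adds the spectral hypotheses of \citet{SVZ23}, from whom the variance bound is taken. The proof of Theorem~\ref{thm:main} does not use this counterexample.

\subsection{Related Work}

The exploration rule closest to ours is that of \citet{BLKS22}. To make a single learner robust to corruptions, they combine elimination with maximum variance sampling and the rare switching rule of \citet{APS11}. Their designs already have both small variance and $\cO(\gamma_T)$ distinct points. \citet{CCLVR22} also repeat a few points, and point out that this makes sparse approximation unnecessary. Lemma~\ref{lem:design} is a version of this idea with block lengths fixed in advance. It needs no switching rule, no count of switches and no comparison of stale with current variances.

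The elimination argument and the epoch lengths follow \citet{LS22} and \citet{PSZ24}. The confidence bound is due to \citet{VBJBS21}. We reprove all of these.

Among distributed algorithms, the exchange of pooled rewards on a common design appears in \citet{WHCW20} for linear bandits and in \citet{DCKH21} for pure exploration with kernels. \citet{LWWW22} treat the more general contextual problem through Nystr\"om approximation, with the larger regret $\tilde{\cO}(\gamma_{NT}\sqrt{NT})$.

\section{Problem Formulation}\label{sec:model}

Let $\cX\subset\R^d$ be compact and let $k\not\equiv0$ be a positive semidefinite kernel on $\cX$. We write $\cH_k$ for its RKHS, $\|\cdot\|$ for the norm of $\cH_k$, and $k_x=k(x,\cdot)$. A query at $x$ returns $f(x)+\epsilon$. We take $T\ge2$ and use the first three assumptions of \citet{PSZ24}.

\begin{assumption}\label{as:norm}
We have $\|f\|\le B$, where $B$ is known.
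\end{assumption}

\begin{assumption}\label{as:noise}
Noise terms of different queries are independent, and $\mathbb{E}e^{a\epsilon}\le e^{a^2R^2/2}$ for every $a\in\R$.
\end{assumption}

\begin{assumption}\label{as:grid}
There are sets $\cU_r\subset\cX$, $r\in\mathbb{N}$, of size polynomial in $r$, such that the point $[x]_r$ of $\cU_r$ nearest to $x$ satisfies $|g(x)-g([x]_r)|\le\|g\|/r$ for all $x\in\cX$ and $g\in\cH_k$.
\end{assumption}

Taking $g=k_x-k_{[x]_1}$ gives $\|k_x-k_{[x]_1}\|\le1$. Hence $\kappa:=\sup_x\|k_x\|$ is finite, and $|f|\le\kappa B$.

Agents can upload to the server, and the server can broadcast to all agents. The cost $C$ is the number of reals uploaded per agent, on average, plus the number of reals broadcast. Asymptotic notation treats $k,\cX,B,R$ and the parameter $\lambda$ below as fixed, and $\tilde{\cO}$ omits polylogarithmic factors.

\subsection{GP Models}

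Fix $\lambda>0$. Let $\cD=(x_1,\dots,x_\ell)$ be a list of points, possibly with repetitions, with rewards $Y=(y_1,\dots,y_\ell)$. Define $\Phi:\cH_k\to\R^\ell$ by $\Phi g=(g(x_t))_{t\le\ell}$. Then $K_\cD=\Phi\Phi^*$ is the Gram matrix, and we set
\begin{align*}
V_\cD=\lambda I+\Phi^*\Phi=\lambda I+\sum_{t\le\ell}k_{x_t}\otimes k_{x_t}.
\end{align*}
Since $V_\cD^{-1}\Phi^*=\Phi^*(\lambda I+K_\cD)^{-1}$, the usual Gaussian process (GP) posterior mean and variance are
\begin{align}
\mu_\cD=V_\cD^{-1}\sum_{t\le\ell}y_tk_{x_t},\qquad \sigma_\cD^2(x)=\lambda\langle k_x,V_\cD^{-1}k_x\rangle.\label{eq:post}
\end{align}
The maximal information gain is $\gamma_\ell=\sup_{\cD\in\cX^\ell}\frac12\log\det(I+K_\cD/\lambda)$. We use two elementary facts.
\begin{enumerate}
\item[(F1)] Appending points to $\cD$ increases $V_\cD$, so it cannot increase $\sigma_\cD$. In particular, $\sigma_\cD\le\kappa$.
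\item[(F2)] Appending $q\ge0$ copies of a point $s$ multiplies $\det(I+K_\cD/\lambda)$ by $1+q\sigma_\cD^2(s)/\lambda$. In particular, $\gamma_\ell$ is nondecreasing.
\end{enumerate}
For (F2), restrict $V_\cD$ to the span of $k_s,k_{x_1},\dots,k_{x_\ell}$. There $\det(I+K_\cD/\lambda)=\det(V_\cD/\lambda)$, and the claim is the determinant formula for the rank-one update $V_\cD+q\,k_s\otimes k_s$.

\begin{lemma}[\citealp{VBJBS21}]\label{lem:conf}
Let $\beta(\delta)=B+R\sqrt{(2/\lambda)\log(2/\delta)}$. For a fixed list $\cD$ and a fixed point $x$, we have $|\mu_\cD(x)-f(x)|\le\beta(\delta)\sigma_\cD(x)$ with probability at least $1-\delta$.
\end{lemma}

\section{The DRETS Algorithm}

We call the modified algorithm DRETS, for Distributed Repeated Exploration of Trimmed Sets. It takes as input $\delta\in(0,1)$ and an integer $1\le T_1\le T$, and uses
\begin{align*}
m=\lfloor3\gamma_{NT}\rfloor+1,\qquad J=\lceil\log_2\log_2T\rceil+8,\qquad \beta=\beta\Big(\frac{\delta}{J|\cU_T|}\Big).
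\end{align*}
Epoch $j$ lasts $T_j$ steps, where $T_{j+1}=\lfloor\sqrt{TT_j}\rfloor$. During it, all agents hold the same active set $\cX_j$, starting from $\cX_1=\cU_T$.

The $NT_j$ queries of the epoch form a list $\cD_j$ made of $m$ blocks. The block lengths $q_1\ge\dots\ge q_m\ge0$ are integers that sum to $NT_j$ and differ by at most one. Block $i$ repeats a point $s_i\in\cX_j$ of largest posterior variance given blocks $1,\dots,i-1$. Ties are broken by a fixed order, so all agents obtain the same list.

Each agent queries its share of the list and uploads its total reward in each block. The server adds these vectors and broadcasts the result $\bar v\in\R^m$. By \eqref{eq:post}, every agent then knows the exact posterior mean $\mu_j:=\mu_{\cD_j}=V_{\cD_j}^{-1}\sum_i\bar v_ik_{s_i}$. With $\sigma_{j,\max}=\sup_{x\in\cX_j}\sigma_{\cD_j}(x)$, it sets
\begin{align}
\cX_{j+1}=\Big\{x\in\cX_j:\ \mu_j(x)\ge\sup_{x'\in\cX_j}\mu_j(x')-2\beta\sigma_{j,\max}\Big\}.\label{eq:trim}
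\end{align}
We call an epoch \emph{complete} if it reaches this step. Only the last epoch is incomplete.

\begin{algorithm}[ht]
\caption{DRETS: Agent $n$ (the server only adds and broadcasts)}
\begin{algorithmic}[1]
\STATE $\cX_1\leftarrow\cU_T$
\FOR{$j=1,2,\dots$}
\STATE $\cD_j\leftarrow$ the empty list; split $NT_j$ evenly into $q_1\ge\dots\ge q_m$
\FOR{$i=1,\dots,m$}
\STATE $s_i\leftarrow\argmax_{x\in\cX_j}\sigma_{\cD_j}(x)$; append $q_i$ copies of $s_i$ to $\cD_j$
\ENDFOR
\STATE Query entries $(n-1)T_j+1,\dots,nT_j$ of $\cD_j$; stop after the $T$-th query overall
\STATE Upload $v^{(n)}\in\R^m$, where $v^{(n)}_i$ is the sum of this agent's rewards in block $i$
\STATE Receive $\bar v=v^{(1)}+\dots+v^{(N)}$ and form $\cX_{j+1}$ by \eqref{eq:trim}
\STATE $T_{j+1}\leftarrow\lfloor\sqrt{TT_j}\rfloor$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

Our main theorem bounds both costs explicitly, for all $N$, $T$ and $T_1$.

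\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:norm}--\ref{as:grid}, DRETS always satisfies $C\le2mJ$, and with probability at least $1-\delta$,
\begin{align*}
\Reg\le BN+2\kappa BNT_1+4\beta J\sqrt{(\lambda+\kappa^2)\,mNT}.
\end{align*}
In particular, if $NT_1=\tilde{\cO}(\sqrt{NT\gamma_{NT}})$, then
\begin{align*}
\Reg=\tilde{\cO}\Big(\sqrt{NT\gamma_{NT}\log(T/\delta)}\Big),\qquad C=\cO(\gamma_{NT}\log\log T).
\end{align*}
\end{theorem}

The condition on $NT_1$ loses nothing against \citet{PSZ24}. Their proof assumes $N\le\max\{T,\gamma_{NT}\}$ and chooses $T_1$ so that this same condition holds. Here $T_1=1$ is allowed, which covers the larger range $N=\cO(T\gamma_{NT})$. No policy avoids a term linear in $N$: the first queries do not depend on $f$, so their regrets under $f$ and under $-f$ add up to $N(\max f-\min f)$.

\begin{proof}
We use Lemma~\ref{lem:conf} and the two lemmas below. Each takes a few lines to prove (Appendix~\ref{app:main}).

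\begin{lemma}\label{lem:design}
In every epoch, $\sigma_{j,\max}^2\le(\lambda+\kappa^2)\,m/(NT_j)$.
\end{lemma}

\begin{lemma}\label{lem:epochs}
There are at most $J$ epochs.
\end{lemma}

In a complete epoch, each agent uploads $m$ numbers and the server broadcasts $m$ numbers. Hence $C\le2mJ$.

Given the earlier epochs, the list $\cD_j$ is fixed. By Lemma~\ref{lem:conf} and a union bound, with probability at least $1-\delta$,
\begin{align*}
|\mu_j(x)-f(x)|\le\beta\sigma_{j,\max}\quad\text{for all complete epochs $j$ and all }x\in\cX_j.
\end{align*}
Assume this event, and let $u$ maximize $f$ over $\cU_T$. If $u\in\cX_j$, then $\mu_j(x)-\mu_j(u)\le2\beta\sigma_{j,\max}$ for all $x\in\cX_j$, so $u\in\cX_{j+1}$. Thus $u$ is never trimmed. By \eqref{eq:trim}, every $x\in\cX_{j+1}$ then satisfies
\begin{align*}
f(u)-f(x)\le\mu_j(u)-\mu_j(x)+2\beta\sigma_{j,\max}\le4\beta\sigma_{j,\max}.
\end{align*}
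By Lemma~\ref{lem:design} and $T_{j+1}\le\sqrt{TT_j}$, the regret of epoch $j+1$ relative to $u$ is at most
\begin{align*}
4\beta\sigma_{j,\max}\,NT_{j+1}\le4\beta\sqrt{(\lambda+\kappa^2)\,mNT}.
\end{align*}
The first epoch contributes at most $2\kappa BNT_1$. Since $f(x^*)-f(u)\le B/T$ by Assumption~\ref{as:grid}, passing from $u$ to $x^*$ adds at most $BN$. Summing gives the regret bound. The asymptotic form follows from $m=\cO(\gamma_{NT})$ and $\log|\cU_T|=\cO(\log T)$.
\end{proof}

The agents need not know $\gamma_{NT}$. In each epoch they can try $m=1,2,\dots$ before querying, and keep the first list with $\lfloor NT_j/m\rfloor\sigma_{j,\max}^2\le\lambda$. The proof of Lemma~\ref{lem:design} shows that $m=\lfloor3\gamma_{NT}\rfloor+1$ passes this test, and that the test alone implies the variance bound. Theorem~\ref{thm:main} is therefore unchanged.

\section{A Counterexample for DUETS}\label{sec:counter}

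We now show why the algorithm had to be modified. DUETS starts from $\cX_1=\cX$ and draws the points of $\cD_j$ independently and uniformly from $\cX_j$. A footnote in its description samples each connected component of $\cX_j$ separately, and our result covers both versions. Each point of $\cD_j$ enters an inducing set $\cS_j$ independently with probability $\min\{1,p_0\sigma_{j,\max}^2\}$. The rule \eqref{eq:trim} is then applied with $\mu_j$ replaced by the sparse posterior mean $\tilde\mu_j$, which minimizes
\begin{align}
\sum_t\big(g(x_t)-y_t\big)^2+\lambda\|g\|^2\quad\text{over }g\in\operatorname{span}\{k_s:s\in\cS_j\}.\label{eq:sparse}
\end{align}
Here the sum runs over the queries of the epoch. This is the variational form of Equation (5) of \citet{PSZ24}, with a pseudo-inverse when the Gram matrix of $\cS_j$ is singular.

\begin{theorem}\label{thm:counter}
There are a continuous kernel on $\cX=[0,3]$ with $k(x,x)\le1$, and a function $f$ with $\|f\|=1$, for which the following hold.
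\begin{enumerate}
\item[(i)] Assumption~\ref{as:grid} is satisfied, and every nonempty set $\{f\ge\eta\}$ is a closed interval of length at least $1$.
\item[(ii)] The Mercer eigenfunctions for Lebesgue measure are uniformly bounded, the eigenvalues decay exponentially, and $\gamma_\ell=\cO(\log^2\ell)$.
\item[(iii)] Run DUETS on noiseless rewards with $\lambda=1$ and any $T_1\ge1$, $\beta\ge3$ and $p_0\ge16\log(NT)$. Then $\Reg\ge(NT)^{4/7}/200$ with probability tending to $1$ as $NT\to\infty$.
\end{enumerate}
\end{theorem}

By (i), all four assumptions of \citet{PSZ24} hold with $B=R=1$, including the one on level sets. By (ii), so do the spectral hypotheses of \citet{SVZ23}. Take $\delta=1/4$, $T=N^2$ and $N\to\infty$. The multiplier prescribed for DUETS is then at least $1+\sqrt{2\log8}>3$. Both values given for $p_0$, in their Section 3 and in their Theorem 4.1, exceed $72\log N\ge16\log(NT)$. So (iii) applies, whereas \eqref{eq:goal} would give regret $\tilde{\cO}(\sqrt{NT})$.

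The proof is in Appendix~\ref{app:counter}. It exploits the fact that a bound on the eigenfunctions over $\cX$ need not pass to a subinterval. After trimming, a feature can be confined to a set so small that uniform sampling misses it. Then $\sigma_{j,\max}$ stays large and the active set stops shrinking. The kernel is built for this purpose, and we make no claim about DUETS with Mat\'ern or squared exponential kernels.

\appendix

\section{Proofs of the Lemmas}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:conf}}

Let $w=V_\cD^{-1}k_x$ and write $Y=\Phi f+\boldsymbol\epsilon$. Since $\mu_\cD(x)=\langle w,\Phi^*Y\rangle$ and $f(x)=\langle w,V_\cD f\rangle$,
\begin{align*}
\mu_\cD(x)-f(x)=(\Phi w)^\top\boldsymbol\epsilon-\lambda\langle w,f\rangle.
\end{align*}
Moreover, $\|\Phi w\|_2^2+\lambda\|w\|^2=\langle w,V_\cD w\rangle=\sigma_\cD^2(x)/\lambda$. Hence $|\lambda\langle w,f\rangle|\le B\sigma_\cD(x)$, and $(\Phi w)^\top\boldsymbol\epsilon$ is sub-Gaussian with parameter $R\sigma_\cD(x)/\sqrt\lambda$. Its absolute value exceeds $\sqrt{2\log(2/\delta)}$ times this parameter with probability at most $\delta$. \qed

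\subsection{Proof of Lemma~\ref{lem:design}}

Let $q=\lfloor NT_j/m\rfloor$, so that every $q_i\ge q$. Let $a_i$ be the posterior variance at $s_i$ when it is chosen. By the greedy choice and (F1), $a_i\ge\sigma_{j,\max}^2$. By (F2), $m\ge3\gamma_{NT}$ and $e^{2/3}<2$,
\begin{align*}
\Big(1+\frac{q\sigma_{j,\max}^2}{\lambda}\Big)^m\le\prod_{i=1}^m\Big(1+\frac{q_ia_i}{\lambda}\Big)=\det\Big(I+\frac{K_{\cD_j}}{\lambda}\Big)\le e^{2\gamma_{NT}}\le2^m.
\end{align*}
Thus $q\sigma_{j,\max}^2\le\lambda$, and so $NT_j\,\sigma_{j,\max}^2\le m(q+1)\sigma_{j,\max}^2\le m(\lambda+\kappa^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:epochs}}

Put $b_j=T/(4T_j)$. From $T_{j+1}\ge\frac12\sqrt{TT_j}$ we get $b_{j+1}\le\sqrt{b_j}$, and hence $b_j\le T^{2^{1-j}}$. For $j>\lceil\log_2\log_2T\rceil$ this gives $b_j\le2$, that is, $T_j\ge T/8$. Eight such epochs exhaust the horizon. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

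Throughout this appendix, $\lambda=1$ and the rewards are noiseless.

\subsection{Proof of parts (i) and (ii)}

Write $a_+=\max\{a,0\}$. For $i\ge1$ let $I_i=[4^{-i},2\cdot4^{-i}]$. These are disjoint subintervals of $[0,1]$. Define
\begin{gather*}
f(x)=\tfrac12\big(1-(x-1)_+^2\big)_+,\qquad \varphi_i(x)=\sin(2\pi4^ix)\,\mathbf 1\{x\in I_i\cup[2,3]\},\\
k(x,x')=f(x)f(x')+\sum_{i\ge1}2^{-i}\varphi_i(x)\varphi_i(x').
\end{gather*}
The function $f$ equals $1/2$ on $[0,1]$, decreases on $[1,2]$ and vanishes on $[2,3]$. This gives the claim about level sets, and also $k(x,x)\le1$.

The functions $f,\varphi_1,\varphi_2,\dots$ are continuous and bounded by $1$. They are orthogonal in $L^2[0,3]$, with $L^2$ norms between $1/2$ and $\sqrt3$. After normalization they are therefore the Mercer eigenfunctions, they are bounded by $2$, and the eigenvalues are $\cO(2^{-i})$. It also follows that $f$ and the $2^{-i/2}\varphi_i$ form an orthonormal basis of $\cH_k$, so $\|f\|=1$ and $\|\varphi_i\|^2=2^i$. Hadamard's inequality for $V_\cD$ in this basis gives
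\begin{align*}
2\gamma_\ell\le\sum_{i\ge0}\log(1+2^{-i}\ell)=\cO(\log^2\ell).
\end{align*}
Finally, let $h=|x-x'|$. The function $f$ is $1$-Lipschitz and $\varphi_i$ is $2\pi4^i$-Lipschitz. Using $\min\{1,a\}^2\le a^{1/4}$,
\begin{align*}
\|k_x-k_{x'}\|^2\le h^2+4\sum_{i\ge1}2^{-i}\min\{1,\pi4^ih\}^2\le h^2+4(\pi h)^{1/4}\sum_{i\ge1}2^{-i/2}=\cO(h^{1/4}).
\end{align*}
So an equally spaced grid of $\cO(r^8)$ points satisfies Assumption~\ref{as:grid}.\footnote{For a strictly positive definite example, add a squared exponential kernel to $k$. Part (i) persists. So does $\gamma_\ell=\cO(\log^2\ell)$, since information gain is subadditive in the kernel and the squared exponential kernel on an interval obeys this bound \citep{SKKS10}. Part (iii) persists because its proof needs only $\|f\|\le1$ and $\|\varphi_i\|^2\le2^i$. We make no claim about the eigenfunctions of the sum.} \qed

\subsection{Proof of part (iii)}

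For any list $\cD=(x_1,\dots,x_\ell)$ and any $g\in\cH_k$, the Cauchy--Schwarz inequality and \eqref{eq:post} give
\begin{align}
g(x)^2\le\sigma_\cD^2(x)\,\langle g,V_\cD g\rangle=\sigma_\cD^2(x)\Big(\|g\|^2+\sum_tg(x_t)^2\Big).\label{eq:cs}
\end{align}
To follow the active sets of DUETS, we first show that its estimate is accurate. The subsampling step below is the standard leverage score argument, as in \citet{CCLVR19}.

\begin{lemma}\label{lem:sparse}
Fix $\cX_j$ and a list $\cD_j$ of $\ell$ points in it, with $\sigma_{j,\max}>0$. With probability at least $1-\ell e^{-p_0/8}$ over $\cS_j$, we have $|\tilde\mu_j-f|\le2\sigma_{j,\max}$ on $\cX_j$.
\end{lemma}

\begin{proof}
Write $V=V_{\cD_j}$ and $p=\min\{1,p_0\sigma_{j,\max}^2\}$. Let $\xi_t$ indicate that $x_t$ is selected. We claim that, with the stated probability,
\begin{align}
I+\frac1p\sum_t\xi_t\,k_{x_t}\otimes k_{x_t}\succeq\frac12V.\label{eq:spec}
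\end{align}
This is trivial if $p=1$. Otherwise we use the matrix Chernoff bound \citep[Theorem 1.1]{Tropp12} in the following form. If independent positive semidefinite matrices of order at most $\ell$ have norm at most $c$, and their means sum to $I$, then their sum is $\succeq I/2$ with probability at least $1-\ell e^{-1/(8c)}$.

Work on the span of the $k_{x_t}$, since \eqref{eq:spec} is trivial on its orthogonal complement. Put $u_t=V^{-1/2}k_{x_t}$, so that $\|u_t\|\le\sigma_{j,\max}$. Apply the bound with $c=1/p_0$ to the matrices $(\xi_t/p)\,u_t\otimes u_t$, together with $\lceil p_0\rceil$ copies of $V^{-1}/\lceil p_0\rceil$. Conjugating by $V^{1/2}$ gives \eqref{eq:spec}.

Now write $f=f_0+f_1$, where $f_0$ is the orthogonal projection of $f$ onto $\operatorname{span}\{k_s:s\in\cS_j\}$. Since $f_1$ vanishes on $\cS_j$, \eqref{eq:spec} yields $\sum_tf_1(x_t)^2\le\|f_1\|^2$. Let $g=\tilde\mu_j-f$. Comparing $\tilde\mu_j$ with $f_0$ in \eqref{eq:sparse} gives
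\begin{align*}
\sum_tg(x_t)^2+\|\tilde\mu_j\|^2\le\|f_1\|^2+\|f_0\|^2\le1.
\end{align*}
As $\|g\|^2\le2\|\tilde\mu_j\|^2+2$, we get $\|g\|^2+\sum_tg(x_t)^2\le4$. The lemma follows from \eqref{eq:cs}.
\end{proof}

Let $Q=NT$. Choose $i\ge1$ such that $M:=2^i$ lies in $[Q^{4/7},2Q^{4/7})$, and put $\rho=M^{-1/4}$. Call epoch $j$ \emph{wide} if $[0,1+\rho]\subset\cX_j$. A query in a wide epoch is uniform on a subset of $[0,3]$ that contains $[0,1+\rho]$, or else, when components are sampled separately, it lies to the right of $1+\rho$. Given the past, it therefore falls in $I_i$ with probability at most $|I_i|=M^{-2}$, and in $[1+\rho/2,3]$ with probability at least $\rho/6$. Consider three events.
\begin{enumerate}
\item[(a)] The conclusion of Lemma~\ref{lem:sparse} holds in every complete wide epoch. The lemma applies because $0\in\cX_j$ and $k_0\ne0$. This event fails with probability at most $Qe^{-p_0/8}\le1/Q$.
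\item[(b)] No query of a wide epoch falls in $I_i$. This fails with probability at most $QM^{-2}\le Q^{-1/7}$.
\item[(c)] At least $Q\rho/12$ queries either fall in $[1+\rho/2,3]$ or belong to an epoch that is not wide. The number of such queries stochastically dominates a $\mathrm{Binomial}(Q,\rho/6)$ variable, so this fails with probability at most $e^{-Q\rho/48}$.
\end{enumerate}
Since $Q\rho\to\infty$, all three hold with probability tending to $1$. Assume that they do. If $\Reg>M/2$, we are done. Otherwise at most $M$ queries fall in $[2,3]$, since each costs $1/2$.

We claim that every epoch is then wide. The first one is. Suppose that epoch $j$ is wide and complete. Apply \eqref{eq:cs} to $g=\varphi_i$ at a point of $I_i\subset\cX_j$ where $\varphi_i=1$. We have $\|\varphi_i\|^2\le M$, and by (b) only queries in $[2,3]$ contribute to the sum. Hence $1\le2M\sigma_{j,\max}^2$. Every $x\in[0,1+\rho]$ thus satisfies
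\begin{align*}
f(x^*)-f(x)\le\frac{\rho^2}{2}=\frac{1}{2\sqrt M}\le\sigma_{j,\max}.
\end{align*}
By (a), it follows that $\sup_{\cX_j}\tilde\mu_j-\tilde\mu_j(x)\le5\sigma_{j,\max}\le2\beta\sigma_{j,\max}$. So $x$ survives the trimming, and epoch $j+1$ is wide.

By (c), at least $Q\rho/12$ queries now fall in $[1+\rho/2,3]$. Each costs at least $\rho^2/8$, so
\begin{align*}
\Reg\ge\frac{Q\rho^3}{96}=\frac{Q}{96\,M^{3/4}}\ge\frac{Q^{4/7}}{200}.
\end{align*}
This proves part (iii). \qed

\end{document}
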